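# REDISTRIBUTE WITH CARE: IMPLICIT BIAS AND CRITICAL IMBALANCE IN FEDERATED LOW-RANK ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

TFLoRA averages the clients' adapter weights, truncates the average to rank $r$, and splits it into two modules whose relative scale is a hyperparameter $\alpha$. We ask what this does to the adapter's response on inputs that no client has seen. In ordinary LoRA and in factor averaging, the parameters that read such inputs keep their initial values. We prove that TFLoRA can erase this response, or amplify it, at an exponential rate set by how the clients disagree. With $\alpha=1$ and one local step, isotropic label noise makes it select the minimum-norm adapter, up to $O(\eta)$ for step size $\eta$, without weight decay or small initialization. We then determine how much imbalance the stability of that adapter tolerates. It survives whenever $|\log\alpha|\le\pi/(4r)$, and the constant $\pi/4$ is optimal. At rank $16$, $\alpha=1.05$ is always safe in this sense and $\alpha=1.08$ is not.

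## 1 INTRODUCTION

Low-rank adaptation (Hu et al., 2021) trains a correction $W=BA^\top$ to a frozen layer, with modules $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{n\times r}$. In federated learning, FedIT (Zhang et al., 2024) averages the two modules separately. FlexLoRA (Bai et al., 2024) and TFLoRA, proposed in *Truncate without Fear* (cited as [TF]), average the products and refactor them by a truncated SVD. TFLoRA also multiplies $B$ by $\alpha$ and divides $A$ by $\alpha$ in every round. [TF] proves convergence to stationarity for $\alpha=1$ and reports that $\alpha\ge1$ helps slightly in practice.

Stationarity does not say which adapter is learned. If the fine-tuning inputs span a proper subspace, the loss ignores the action of $W$ on the orthogonal complement. That action still changes the pretrained model on new inputs. *What does TFLoRA do there, and how does the answer depend on $\alpha$?*

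For gradient methods on the modules, the answer starts from a conservation law: the part of $A$ orthogonal to the data never moves. Known guarantees of closeness to the minimum-norm solution therefore depend on the initialization (Min et al., 2021; Azulay et al., 2021). Gradient noise causes a slow drift along the minimizers (Blanc et al., 2020; Li et al., 2022; Gu et al., 2023). We borrow the two-time-scale viewpoint of that work, but noisy gradient steps obey the same conservation law. Refactoring has been studied as a way to speed up training (Zhang et al., 2025; Castin et al., 2026; Yan et al., 2026). To our knowledge, its effect on unseen inputs under product averaging has not been determined. Our contributions are the following.

1) For $\alpha=1$ and one local step, we show that TFLoRA erases an unseen response of any size when the clients disagree mainly by stretching. It amplifies every nonzero response when they disagree mainly by rotation.

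2) For every $\alpha$ and any number of local steps, we give an explicit $r\times r$ matrix whose spectrum decides whether the minimum-norm adapter is stable.

3) We show that the critical imbalance is $|\log\alpha|=(1+o(1))\pi/(4r)$. This rests on an asymptotically sharp diagonal stability theorem for the nonsymmetric Cauchy matrices $[1/(a\sigma_i+b\sigma_j)]$.

## 2 TFLORA ON UNSEEN INPUTS

We write $\mathbb E_c$ for the average over the clients, $\|\cdot\|$ for the Frobenius norm, and $\circ$ for the entrywise product. Throughout, $a=\alpha^2$ and $b=\alpha^{-2}$.

**The algorithm.** As in the analysis of [TF], the clients run gradient descent and the server learning rate is $1$.

---

**Algorithm 1:** One round of TFLoRA, from a rank-$r$ adapter $W_t$

1. Take a compact SVD $W_t=U_t\Sigma_tV_t^\top$. Send $B=\alpha U_t\Sigma_t^{1/2}$ and $A=\alpha^{-1}V_t\Sigma_t^{1/2}$.
2. Client $c$ takes $K$ gradient steps of size $\eta$ on $(B,A)\mapsto\mathcal L^c(BA^\top)$ and returns $(B^c,A^c)$.
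3. Let $W_{t+1}$ be the rank-$r$ truncated SVD of $\bar W=\mathbb E_c[B^cA^{c\top}]$.

---

Different SVDs in step 1 multiply both modules by the same orthogonal matrix, which does not affect $\bar W$.

**Seen and unseen blocks.** Choose orthonormal input coordinates whose first $d<n$ span the clients' data. Split $W=[X,\,Y]$ accordingly, with $X=BA_1^\top$ and $Y=BA_2^\top$. Then $\mathcal L^c(W)=\ell_c(X)$ for some functions $\ell_c$, and we put $\ell=\mathbb E_c\ell_c$. We call $Y$ the *unseen response*. Among the adapters with seen block $X$, the one of least norm is $[X,0]$.

**Methods without redistribution.** The gradient in $A_2$ is zero. So gradient descent, SGD and FedIT, without weight decay, all keep $A_2$ at its initial value. If their modules converge and the limiting $X$ has rank $r$, then the limiting $B$ is injective. The limiting $Y$ is then nonzero unless $A_2$ was initialized at zero.

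### 2.1 SHOWCASING THE EFFECT OF CLIENT DISAGREEMENT

Take $m=d=r=2$, $n=4$, $K=1$, and two clients with $\ell_\pm(X)=\frac12\|X-I\pm J\|^2$. We compare $J=I$ (stretching) with $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ (rotation). Both choices give the same global loss and client deviations of the same size. We start from the global minimizer $W_0=[I,\,y_0I]$, where FedIT does not move.

**Proposition 2.1.** *Let $y_0>0$ and $0<\eta\le1/((a+b)(2+y_0))$. The iterates of Algorithm 1 have the form $[x_tI,\,y_tI]$ and incur no truncation error.*

*(a) Under stretching, $y_t\to0$ and $|x_t-1|\le\eta$ for all $t$.*

*(b) Under rotation, $y_t$ rises monotonically until it exceeds $\frac1{(a+b)\eta}-1$, and $|x_t-1|\le\eta$ up to that round.*

In case (b), an arbitrarily small response grows to order $1/\eta$ while the training loss stays within $\eta^2$ of its minimum.

### 2.2 IMPLICIT BIAS ANALYSIS

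The following assumptions concern only the seen block. They do not require convexity, or that the unconstrained minimizer have low rank.

**Assumption 2.2.** (Smoothness) Each $\ell_c$ is $C^\infty$.

**Assumption 2.3.** (Nondegenerate Minimizer) The restriction of $\ell$ to the manifold of rank-$r$ matrices has a local minimizer $X_*$ with positive definite Hessian.

Let $X_*=U\Sigma V^\top$ be a compact SVD with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, in any order. Put $W_*=[X_*,0]$, $H_c=\nabla\ell_c(X_*)$ and $\vartheta=\frac{K-1}{2K}$. Define

$$J_c=U^\top H_cV\Sigma,\qquad \Lambda_U=U^\top\mathbb E_c[H_cH_c^\top]U,\qquad \Lambda_V=V^\top\mathbb E_c[H_c^\top H_c]V,$$

and the *disagreement matrix*

$$Q=\mathbb E_c[J_c^2]+\vartheta\,\Sigma(\Lambda_V-\alpha^4\Lambda_U)\Sigma. \tag{1}$$

The first term comes from the covariance between the clients' modules, the "aggregation noise" that separates TFLoRA from FedIT. If $K=1$, and $J_c^{\rm s}$ and $J_c^{\rm a}$ are the symmetric and antisymmetric parts of $J_c$, then

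$$Q+Q^\top=2\,\mathbb E_c\big[J_c^{\rm s}J_c^{{\rm s}\top}-J_c^{\rm a}J_c^{{\rm a}\top}\big].$$

So the sign of $Q+Q^\top$ compares stretching with rotation.

**Theorem 2.4.** (Balanced Redistribution) *Suppose Assumptions 2.2–2.3 hold, $\alpha=1$ and $K=1$. For every $R>0$ there are $\rho,\eta_0,\gamma,M>0$ such that the following holds for all $\eta\le\eta_0$ and all rank-$r$ $W_0$ with $\|X_0-X_*\|\le\rho$ and $\|Y_0\|\le R$.*

*(a) If $Q+Q^\top\succ0$, then*

$$\|Y_t\|\le Me^{-\gamma\eta^2t}\|Y_0\|\ \text{ for all }t,\qquad \limsup_{t\to\infty}\|X_t-X_*\|\le M\eta. \tag{2}$$

*(b) If $Q+Q^\top\prec0$, then $\|Y_t\|\ge M^{-1}e^{\gamma\eta^2t}\|Y_0\|$ until $\|Y_t\|$ first exceeds $R$.*

Since $R$ is arbitrary, the theorem applies from the moment a run has approximately fitted the seen block. Its time scale $\eta^{-2}$ equals the horizon $T$ under the step size $\eta=T^{-1/2}$ of [TF].

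For general $\alpha$ and $K$, we work in a neighborhood of $W_*$ that does not shrink with $\eta$.

**Definition 2.5.** $W_*$ is *attracting* if there are $\rho,\eta_0,\gamma,M>0$ such that (2) holds for all $\eta\le\eta_0$ and all rank-$r$ $W_0$ with $\|W_0-W_*\|\le\rho$. It is *unstable* if there are $\rho,\eta_0,M>0$ and a matrix $Z_\circ$ with the following property. For all $\eta\le\eta_0$ and all $\varepsilon>0$, the run from $[X_*,\varepsilon UZ_\circ]$ reaches $\|Y_t\|>\rho$, with $\|X_s-X_*\|\le M\eta$ for $s\le t$.

**Theorem 2.6.** (Stability Criterion) *Under Assumptions 2.2–2.3, for any $\alpha>0$ and $K\ge1$, let*

$$\Gamma_{ij}=\frac{Q_{ij}}{(a\sigma_i+b\sigma_j)\,\sigma_j}.$$

*If every eigenvalue of $\Gamma$ has positive real part, then $W_*$ is attracting. If some eigenvalue has negative real part, then $W_*$ is unstable.*

For $K=1$ the matrix $Q$ does not depend on $\alpha$, so one might expect $\alpha$ to change only the speed of erasure. In fact it can reverse the outcome.

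**Proposition 2.7.** *If $\alpha=1$ or $r\le2$, then $Q+Q^\top\succ0$ implies that $W_*$ is attracting. For every $\alpha\ne1$ and $r\ge3$, there are quadratic losses with $K=1$ and $Q+Q^\top\succ0$ for which $W_*$ is unstable.*

These counterexamples have a strongly nonsymmetric $Q$. Isotropic label noise gives a symmetric $Q$, which is automatically positive definite when $K=1$ (Section 3). Our main theorem finds how much imbalance this case tolerates.

**Theorem 2.8.** (Critical Imbalance) *Fix $K\ge1$.*

*(a) If $|\log\alpha|\le\frac{\pi}{4r}$, then $W_*$ is attracting whenever Assumptions 2.2–2.3 hold and $Q$ is symmetric positive definite.*

*(b) If $r\ge3$ and $|\log\alpha|\ge\frac1{r-2}$, then some least-squares federation with isotropic label noise has $Q\succ0$ and an unstable $W_*$.*

*(c) For every $\varepsilon>0$ and all sufficiently large $r$, the conclusion of (b) holds whenever $|\log\alpha|\ge(1+\varepsilon)\frac\pi{4r}$.*

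The proof reduces to the diagonal stability of a Cauchy matrix. The link between diagonal stability and entrywise products is classical (Barker et al., 1978; Kraaijevanger, 1991). The closest dimension-dependent thresholds we know concern a different question, the positivity of solutions $Z$ of $\Sigma^2Z+Z\Sigma^2+t\Sigma Z\Sigma=Q$ (Kwong, 1988; Bhatia & Parthasarathy, 2000). We obtain (a) from a Bernstein-type inequality and von Neumann's inequality, and (c) from Pick's interpolation theorem.

## 3 CASE STUDIES

**Label noise.** Take a finite set of inputs $x\in\mathbb R^d$ with second moment $S_x\succ0$, and a finite set of noise vectors $\xi\in\mathbb R^m$ with mean zero and second moment $\nu I$, where $\nu>0$. Assign one client to each pair $(x,\xi)$, with loss $\frac12\|(X-X_*)x-\xi\|^2$. The global loss is strongly convex with minimizer $X_*$, so both assumptions hold.

Here $H_c=-\xi x^\top$ and $J_c^2=U^\top\xi\xi^\top U\,\Sigma V^\top xx^\top V\Sigma$. Also $\Lambda_U=\nu\operatorname{tr}(S_x)I$ and $\Lambda_V=\nu mV^\top S_xV$. Therefore

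$$Q=\nu\,\Sigma\big[(1+\vartheta m)V^\top S_xV-\vartheta\alpha^4\operatorname{tr}(S_x)I\big]\Sigma. \tag{3}$$

**One local step.** Now $\vartheta=0$, so $Q\succ0$, and balanced TFLoRA erases the unseen response for every input covariance. At the rank $r=16$ used in [TF], Theorem 2.8 shows that every $\alpha\in[0.953,1.050]$ keeps $W_*$ attracting in all these federations. Every $\alpha\ge1.075$ or $\alpha\le0.931$ makes it unstable in at least one.

**White inputs and several local steps.** If $S_x=I$, then $\Gamma=\frac{\nu(1+\vartheta(m-\alpha^4d))}{a+b}I$. Theorem 2.6 gives an exact threshold.

**Corollary 3.1.** *For $S_x=I$ and $K\ge2$, $W_*$ is attracting if $\alpha^4d<m+\frac{2K}{K-1}$, and unstable if $\alpha^4d>m+\frac{2K}{K-1}$.*

## 4 CONCLUSION

Product averaging followed by redistribution changes the adapter in directions that the training loss cannot detect, even when nothing is truncated. Client disagreement determines whether the response there is erased or amplified. When the disagreement matrix is positive definite, erasure is guaranteed for $|\log\alpha|\le\pi/(4r)$, and this window is asymptotically the largest possible.

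## REFERENCES

[TF] *Truncate without Fear: Module Aggregation and Redistribution in Federated Low-Rank Adaptation.*

Arora, Cohen, Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

Azulay et al. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML, 2021.

Bai et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. NeurIPS, 2024.

Barker, Berman, Plemmons. Positive diagonal solutions to the Lyapunov equations. Linear and Multilinear Algebra, 1978.

Bhatia, Parthasarathy. Positive definite functions and operator inequalities. Bull. London Math. Soc., 2000.

Blanc, Gupta, Valiant, Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

Castin, Nadjahi, Ablin, Peyré. Balanced LoRA: removing parameter invariance to accelerate convergence. arXiv:2605.31484, 2026.

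Gu, Lyu, Huang, Arora. Why (and when) does local SGD generalize better than SGD? ICLR, 2023.

Hu et al. LoRA: low-rank adaptation of large language models. arXiv:2106.09685, 2021.

Kraaijevanger. A characterization of Lyapunov diagonal stability using Hadamard products. Linear Algebra Appl., 1991.

Kwong. On the definiteness of the solutions of certain matrix equations. Linear Algebra Appl., 1988.

Li, Wang, Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

Min, Tarmoun, Vidal, Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. ICML, 2021.

Pick. Über die Beschränkungen analytischer Funktionen, welche durch vorgegebene Funktionswerte bewirkt werden. Math. Ann., 1915.

Schechter. On the inversion of certain matrices. Math. Tables Aids Comput., 1959.

von Neumann. Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr., 1951.

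Yan et al. FedMomentum: preserving LoRA training momentum in federated fine-tuning. arXiv:2603.08014, 2026.

Zhang et al. Towards building the federated GPT: federated instruction tuning. ICASSP, 2024.

Zhang, Li, Giannakis. RefLoRA: refactored low-rank adaptation for efficient fine-tuning of large models. NeurIPS, 2025.

## A PROOF OF PROPOSITION 2.1

Since $m=r$, nothing is truncated. Write $J^2=\epsilon I$ with $\epsilon=\pm1$. For $W=[xI,yI]$, put $s=\sqrt{x^2+y^2}$, $u=x-1$ and $g=as+bx^2/s$. We have $BB^\top=asI$ and $AA^\top=(b/s)W^\top W$. One round therefore preserves the form of $W$ and gives

$$u'=(1-\eta g)u+\eta^2x(u^2+\epsilon),\qquad y'=y\,(1-\eta bux/s).$$

Since $ab=1$, we have $2x\le g\le(a+b)s$ and $\eta\le1/4$. Initially $u=0$.

*Stretching, $\epsilon=1$.* Suppose $u\in[0,\eta]$ and $0<y\le y_0$. Then $s\le2+y_0$, so $\eta g\le1$ and

$$\eta^2\le u'\le(1-2\eta x)\eta+2\eta^2x=\eta.$$

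Also $0<y'\le y$, so both conditions persist. After the first round, $y'/y\le1-\eta^3b/(2+y_0)$. This proves (a).

*Rotation, $\epsilon=-1$.* Suppose $u\in[-\eta,0]$ and $(a+b)s\le1/\eta$. Then $x\in[3/4,1]$ and

$$-\eta\le-(1-2\eta x)\eta-\eta^2x\le u'\le-\eta^2/2.$$

So $y$ is nondecreasing. After the first round, $y'/y\ge1+\frac38\eta^4b(a+b)$ for as long as the bound on $s$ holds. That bound must therefore fail eventually. When it first fails, $y\ge s-1>\frac1{(a+b)\eta}-1$. ∎

## B PROOFS FOR THE DYNAMICS

Put $h=K\eta$, $\delta=\|X-X_*\|$ and $f=\ell(X)-\ell(X_*)$. Let $\operatorname{grad}\ell$ be the projection of $\nabla\ell$ onto the tangent space of the rank-$r$ manifold. By Assumption 2.3, we can fix a small $\rho_0<\min_i\sigma_i$ such that

$$f\asymp\delta^2\asymp\|\operatorname{grad}\ell(X)\|^2$$

for all rank-$r$ $X$ with $\delta\le\rho_0$. Stationarity gives $U^\top\nabla\ell(X_*)=0$ and $\nabla\ell(X_*)V=0$.

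We work on the compact set of rank-$r$ adapters with $\delta\le\rho_0$ and $\|Y\|\le R$. Implied constants depend only on $R,\rho_0,\alpha,K$ and the losses. On this set, the singular values of $B$, $A$ and $A_1$ are bounded above and away from zero, and the columns of $Y$ lie in the column space of $X$. With $\hat X=U^\top XV$ and $Z=U^\top Y$, this gives

$$Y=XV\hat X^{-1}Z=(U+O(\delta))Z,\qquad \|Y\|\asymp\|Z\|.$$

Primes denote the next round.

**Expansion of one round.** Let $G_c=\nabla\ell_c(X)$. Let $\tilde G=\nabla\ell(X)+O(h)$ be the average of $\nabla\ell_c$ over all clients and all $K$ points at which they evaluate it. After $k$ local steps, the modules of client $c$ are $B-k\eta G_cA_1+O(h^2)$ and $A_1-k\eta G_c^\top B+O(h^2)$, and $A_2$ is unchanged. Substitute these into the gradient steps and use $\eta^2\sum_{k<K}k=\vartheta h^2$. For $\bar B=\mathbb E_cB^c$ and $\bar W=[\bar X,\bar Y]$, we obtain

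$$\bar B=B-h\tilde GA_1+\vartheta h^2\,\mathbb E_c[G_cG_c^\top]B+O(h^3),\qquad \bar Y=\bar BB^+Y, \tag{4}$$

$$\bar X=X-h(BB^\top\tilde G+\tilde GA_1A_1^\top)+h^2\,\mathbb E_c\big[G_cX^\top G_c+\vartheta G_cG_c^\top X+\vartheta XG_c^\top G_c\big]+O(h^3). \tag{5}$$

Let $\bar A=\mathbb E_cA^c$. The matrix $\bar W-\bar B\bar A^\top$ is a covariance of $O(h)$ increments, so it is $O(h^2)$. As in Lemma B.2 of [TF], optimality of the truncated SVD then gives $W'-\bar W=O(h^2)$.

Write $W'=P'\bar W$, where $P'$ projects onto the column space of $W'$, which is also that of $X'$. Since $\bar A$ has a bounded left inverse,

$$(I-P')\bar W=O(h^2),\qquad (I-P')\bar B=O(h^2),\qquad U^\top(I-P')=O(\delta+h). \tag{6}$$

**Lemma B.1.** *There are $\gamma_1,M_1>0$ such that, for all small enough $\delta_0$ and $\eta$,*

$$\delta_t\le M_1(e^{-\gamma_1\eta t}\delta_0+\eta)$$

*provided that $\|Y_s\|\le R$ for all $s<t$.*

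*Proof.* Let $G=\nabla\ell(X)$. By (5) and (6),

$$X'-X=-h(BB^\top G+GA_1A_1^\top)+O(h^2).$$

The matrix in parentheses is tangent at $X$ and has norm $O(\sqrt f)$. Its inner product with $\operatorname{grad}\ell$ is $\|B^\top G\|^2+\|GA_1\|^2\asymp f$. Both $X$ and $X'$ lie on the manifold, so

$$f'\le f+\langle\operatorname{grad}\ell,X'-X\rangle+O(\|X'-X\|^2).$$

Hence, for some $\gamma>0$ and small $h$,

$$f'\le(1-2\gamma h)f+O(h^2\sqrt f+h^2f+h^4)\le(1-\gamma h)f+O(h^3).$$

Iterating gives $f_t\le(1-\gamma h)^tf_0+O(h^2)$. For small $\delta_0$ and $h$, this keeps $\delta_t\le\rho_0/2$, so the induction continues. ∎

### B.1 PROOF OF THEOREM 2.4

Let $\Phi(W)$ be the trace of the unseen diagonal block of $(W^\top W)^{1/2}$. Whenever $B^\top B=A^\top A$, we have $(W^\top W)^{1/2}=AA^\top$ and hence $\Phi=\|A_2\|^2$. It follows that

$$\frac{\|Y\|^2}{\|X\|+\|Y\|}\le\Phi(W)\le\frac{\|Y\|^2}{\min_i\sigma_i-\rho_0}. \tag{7}$$

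Consider $\Psi(\eta,X,Z)=\Phi(W')$. It is smooth for small $|\eta|$, because square roots are smooth on positive semidefinite matrices of constant rank, and $\bar W$ has a gap after its $r$-th singular value. Moreover, $\Psi\ge0$ and $\Psi=0$ at $Z=0$, so $\Psi$ vanishes to second order in $Z$. The same is then true of its derivatives in $(\eta,X)$, which are therefore $O(\|Z\|^2)$.

*First order.* The velocity $\partial_\eta W'$ at $\eta=0$ is that of $BA^\top$ under gradient flow on the modules. This flow preserves $B^\top B=A^\top A$ (Arora et al., 2018), and it preserves $A_2$. Thus $\partial_\eta\Psi(0,X,Z)=0$, and

$$\Phi(W')=\Phi(W)+\tfrac12\eta^2\,\partial_\eta^2\Psi(0,X_*,Z)+O\big(\eta^2(\delta+\eta)\|Z\|^2\big). \tag{8}$$

*Second order.* At $X=X_*$ we have, exactly,

$$\bar W=\big[X_*+\eta^2\,\mathbb E_cH_cX_*^\top H_c,\ UZ\big].$$

Both $(I-P')\bar W$ and $(I-UU^\top)\bar W$ are $O(\eta^2)$. So the rank-$r$ matrices $W'^\top W'=\bar W^\top P'\bar W$ and $\bar W^\top UU^\top\bar W$ differ by $O(\eta^4)$. Consequently

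$$\Phi(W')=\Phi(U^\top\bar W)+O(\eta^4)=\operatorname{tr}(Z^\top S_\eta^{-1}Z)+O(\eta^4),\qquad S_\eta=(U^\top\bar W\bar W^\top U)^{1/2}.$$

Put $S=(\Sigma^2+ZZ^\top)^{1/2}$. Then $S_\eta^2=S^2+\eta^2(Q+Q^\top)+O(\eta^4)$, so

$$S_\eta=S+\eta^2F+O(\eta^4),\qquad F=\int_0^\infty e^{-sS}(Q+Q^\top)e^{-sS}\,ds.$$

Therefore

$$\tfrac12\partial_\eta^2\Psi(0,X_*,Z)=-\operatorname{tr}(Z^\top S^{-1}FS^{-1}Z).$$

If $Q+Q^\top$ is definite, then $F$ is definite with the same sign, uniformly for bounded $Z$. By (7) and (8), there is $\gamma>0$ such that, for small $\delta+\eta$,

$$\Phi(W')\le e^{-2\gamma\eta^2}\Phi(W)\ \text{ in case (a)},\qquad \Phi(W')\ge e^{2\gamma\eta^2}\Phi(W)\ \text{ in case (b)}.$$

Lemma B.1 keeps $\delta_t$ small while $\|Y_t\|\le R$. Together with (7), this proves (b).

For (a), (7) provides an $R'$ such that $\|Y_0\|\le R$ and $\Phi(W)\le\Phi(W_0)$ imply $\|Y\|\le R'$. Apply the estimates with $R'$ in place of $R$. By induction they hold in every round, which gives (2). ∎

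### B.2 PROOF OF THEOREM 2.6

Take $R=1$. By (4) and (6),

$$Z'=U^\top\bar BB^+Y+O(h^2(\delta+h))\|Z\|,\qquad \hat X'=U^\top\bar XV+O(h^2(\delta+h)). \tag{9}$$

Both $U^\top\tilde G$ and $\tilde GV$ are $O(\delta+h)$. In particular,

$$\|Z'-Z\|=O(h(\delta+h))\|Z\|. \tag{10}$$

A change of variables removes $\tilde G$ from the recursion. Define the invertible linear map $\mathcal S(N)=a\Sigma N+bN\Sigma$, and set

$$\zeta=\big(I-b\,\mathcal S^{-1}(\hat X-\Sigma)\big)Z.$$

**Lemma B.2.** *If $\delta\le2M_1\eta$ and $\|Y\|\le\rho\le1$, then $\zeta=(I+O(h))Z$ and*

$$\zeta'=(I-bh^2\Gamma)\zeta+O(h^2(h+\rho))\|\zeta\|,$$

*with constants independent of $\rho$.*

*Proof.* The first claim is immediate. Put $E=hU^\top\tilde GV=O(h^2)$. The matrices $BB^\top$, $A_1A_1^\top$ and $A_1B^+$ are smooth functions of $W$. Up to $O(h+\rho)$, they equal $aU\Sigma U^\top$, $bV\Sigma V^\top$ and $bVU^\top$. So (4), (5) and (9) give

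$$Z'-Z=(-bE+\vartheta h^2\Lambda_U)Z+O(h^2(h+\rho))\|Z\|,$$

$$\hat X'-\hat X=-\mathcal S(E)+h^2N+O(h^2(h+\rho)),$$

where $N=\mathbb E_c[J_c^2]\Sigma^{-1}+\vartheta(\Lambda_U\Sigma+\Sigma\Lambda_V)$. Also

$$\zeta'-\zeta=Z'-Z-b\,\mathcal S^{-1}(\hat X'-\hat X)Z+O(h^3)\|Z\|.$$

The terms containing $E$ cancel. The remaining coefficient of $h^2Z$ is

$$\vartheta\Lambda_U-b\,\mathcal S^{-1}(N)=-b\,\mathcal S^{-1}\Big(\mathbb E_c[J_c^2]\Sigma^{-1}+\vartheta\Sigma\big(\Lambda_V-\tfrac ab\Lambda_U\big)\Big)=-b\,\mathcal S^{-1}(Q\Sigma^{-1})=-b\Gamma.\qquad∎$$

*Attraction.* Let $t_1=O(\eta^{-1}\log\eta^{-1})$ be the first round with $e^{-\gamma_1\eta t}\delta_0\le\eta$. Lemma B.1 gives $\sum_{t<t_1}h(\delta_t+h)=O(\delta_0)$. By (10) and induction, $\|Z_t\|\le2\|Z_0\|$ for $t\le t_1$ if $W_0$ is close enough to $W_*$.

Choose $P\succ0$ with $P\Gamma+\Gamma^\top P=I$, and put $\mathcal V=\operatorname{tr}(\zeta^\top P\zeta)$. Fix $\rho$ and $\eta_0$ small. From round $t_1$ on, Lemma B.2 gives $\mathcal V'\le\mathcal V-\frac12bh^2\|\zeta\|^2$ while $\|Y\|\le\rho$. Since $\mathcal V\asymp\|Y\|^2$, the condition $\|Y\|\le\rho$ persists if $\|Y_0\|$ is at most a small constant multiple of $\rho$. As $\eta^2t_1$ is bounded, (2) follows.

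*Instability.* Choose $\mu>0$ such that $\Gamma_\mu=\Gamma+\mu I$ has an eigenvalue with negative real part and no two of its eigenvalues sum to zero. Let $P$ be the real symmetric solution of $P\Gamma_\mu+\Gamma_\mu^\top P=-I$. Testing this equation on an eigenvector for that eigenvalue shows that $P$ has a positive eigenvalue. So we can choose $Z_\circ$ with $\operatorname{tr}(Z_\circ^\top PZ_\circ)>0$.

Start from $[X_*,\varepsilon UZ_\circ]$, and define $\mathcal V$ as before with this $P$. While $\|Y\|\le\rho$, Lemmas B.1 and B.2 give $\delta\le M_1\eta$ and, for small $\rho$ and $h$,

$$\mathcal V'\ge\mathcal V+bh^2\big(2\mu\mathcal V+\|\zeta\|^2\big)-O(h^2(h+\rho))\|\zeta\|^2\ge(1+2b\mu h^2)\mathcal V.$$

Since $\mathcal V_0>0$, the run must leave the region $\|Y\|\le\rho$. ∎

## C PROOFS FOR THE CRITICAL IMBALANCE

Put

$$\lambda=\log(a/b)=4\log\alpha,\qquad \Omega_{ij}=\frac1{a\sigma_i+b\sigma_j},\qquad \tilde Q=\Sigma^{-1/2}Q\Sigma^{-1/2}.$$

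Then $\Sigma^{-1/2}\Gamma\Sigma^{1/2}=\tilde Q\circ\Omega$, so it suffices to study the spectrum of $\tilde Q\circ\Omega$.

Write $D_y=\operatorname{diag}(y)$. Call a vector $y$ with positive entries a *certificate* if $D_y\Omega+\Omega^\top D_y\succeq0$. The next lemma is a version of the classical criterion credited in Section 2.2.

**Lemma C.1.** *If $\Omega$ has a certificate, then for every symmetric $\tilde Q\succ0$ all eigenvalues of $\tilde Q\circ\Omega$ have positive real part. Otherwise, $\tilde Q\circ\Omega$ has a negative eigenvalue for some symmetric $\tilde Q\succ0$.*

*Proof.* Given a certificate, we have

$$D_y(\tilde Q\circ\Omega)+(\tilde Q\circ\Omega)^\top D_y=\tilde Q\circ(D_y\Omega+\Omega^\top D_y).$$

The second factor on the right is positive semidefinite with positive diagonal. The product is thus positive definite by the Schur product theorem, and Lyapunov's criterion applies.

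Conversely, suppose no symmetric $\tilde Q\succ0$ gives a negative eigenvalue. Then $\tilde Q\circ\Omega$ is always nonsingular, since subtracting $\varepsilon\operatorname{diag}(1/\Omega_{ii})$ from $\tilde Q$ shifts its spectrum by $-\varepsilon$. So the convex set $\{(\tilde Q\circ\Omega)\mathbf 1:\tilde Q\succ0\}$ omits $0$. By separation, some $y\ne0$ satisfies

$$\langle\tilde Q,D_y\Omega\rangle=y^\top(\tilde Q\circ\Omega)\mathbf 1\ge0\qquad\text{for all }\tilde Q\succ0.$$

Hence $D_y\Omega+\Omega^\top D_y\succeq0$, and the diagonal entries give $y\ge0$. If some $y_i$ were zero, row $i$ of this matrix would vanish, forcing $y=0$. So $y$ is a certificate. ∎

**Theorem C.2.** *(a) If $|\lambda|\le\pi/r$, then $\Omega$ has a certificate for all positive $\sigma_1,\dots,\sigma_r$.*

*(b) If $r\ge3$ and $|\lambda|\ge4/(r-2)$, then for some $\sigma$ it has none.*

*(c) For every $\varepsilon>0$ and all large $r$, the conclusion of (b) holds whenever $|\lambda|\ge(1+\varepsilon)\pi/r$.*

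### C.1 PROOF OF THEOREM C.2(a)

Let $\Pi(z)=\prod_k(z+\sigma_k)$. Equip the complex polynomials of degree less than $r$ with the inner product

$$\langle p,q\rangle=\frac1{2\pi}\int_{\mathbb R}\frac{p(i\omega)\overline{q(i\omega)}}{|\Pi(i\omega)|^2}\,d\omega.$$

**Lemma C.3.** *The operator $T=2z\frac d{dz}-(r-1)$ has norm at most $r$ on this space.*

*Proof.* We use the classical Takenaka–Malmquist basis

$$p_j(z)=\sqrt{2\sigma_j}\prod_{k<j}(z-\sigma_k)\prod_{k>j}(z+\sigma_k),\qquad j=1,\dots,r.$$

Put $\beta_k(z)=(z-\sigma_k)/(z+\sigma_k)$, which has modulus one on the imaginary axis. For $l\le j$, the integrand of $\langle p_j,p_l\rangle$ is the value at $z=i\omega$ of

$$\frac{2\sqrt{\sigma_j\sigma_l}}{(z+\sigma_j)(\sigma_l-z)}\prod_{l\le k<j}\beta_k(z).$$

For $l=j$, this gives $\langle p_j,p_j\rangle=1$. For $l<j$, the function is holomorphic in the right half-plane and is $O(|z|^{-2})$, so the integral vanishes. The basis is therefore orthonormal.

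Each $p_j$ has $r-1$ linear factors, and $(2z\frac d{dz}-1)(z\pm\sigma)=z\mp\sigma$. The product rule gives $T=\sum_kT_k$, where

$$T_kp_j=\beta_kp_j\ \ (j<k),\qquad T_kp_k=0,\qquad T_kp_j=\beta_k^{-1}p_j\ \ (j>k).$$

By counting dimensions, $\operatorname{span}(p_1,\dots,p_k)$ consists of all multiples of $\prod_{l>k}(z+\sigma_l)$ in our space. Hence $T_k$ maps $\operatorname{span}(p_1,\dots,p_{k-1})$ isometrically into $\operatorname{span}(p_1,\dots,p_k)$.

Likewise, $\operatorname{span}(p_k,\dots,p_r)$ consists of the multiples of $\prod_{l<k}(z-\sigma_l)$, and $T_k$ maps $\operatorname{span}(p_{k+1},\dots,p_r)$ isometrically into it.

For unit vectors $u,v$ written in this basis, it follows that

$$|\langle T_ku,v\rangle|\le\|u_{<k}\|\,\|v_{\le k}\|+\|u_{>k}\|\,\|v_{\ge k}\|\le1+\tfrac12\big(|v_k|^2-|u_k|^2\big).$$

Summing over $k$ gives $|\langle Tu,v\rangle|\le r$. ∎

We claim that $y_j=\Pi(e^\lambda\sigma_j)/\Pi(\sigma_j)$ is a certificate. Given $v\in\mathbb R^r$, define $p$ by $p(z)/\Pi(z)=\sum_jv_j/(z+\sigma_j)$. Cauchy's formula gives $\langle q,p\rangle=\sum_jv_jq(\sigma_j)/\Pi(\sigma_j)$ for every $q$. Apply this to

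$$q(z)=p(e^\lambda z)=e^{\lambda(r-1)/2}\big(e^{\lambda T/2}p\big)(z).$$

We obtain

$$e^{\lambda(r-1)/2}\langle e^{\lambda T/2}p,p\rangle=\sum_{j,k}\frac{v_jy_jv_k}{e^\lambda\sigma_j+\sigma_k}=b\,v^\top D_y\Omega v. \tag{11}$$

We use the following form of von Neumann's inequality (von Neumann, 1951). If $N$ is a contraction on a Hilbert space, and $g$ is holomorphic near the closed unit disc with $\operatorname{Re}g\ge0$ on that disc, then $g(N)+g(N)^*\succeq0$.

Take $N=T/r$ and $g(z)=e^{\lambda rz/2}$. The hypothesis on $g$ holds because $|\lambda|r/2\le\pi/2$. So (11) is nonnegative for every $v$, which proves the claim. ∎

### C.2 PROOF OF THEOREM C.2(b) AND (c)

Let the $\sigma_i$ be distinct, and put

$$\tau=\frac{a-b}{a+b}=\tanh\frac\lambda2,\qquad w_{ij}=\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j},\qquad \theta_{ij}=\log\frac{\Omega_{ji}}{\Omega_{ij}}=\log\frac{1+\tau w_{ij}}{1-\tau w_{ij}}.$$

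**Certificates vary slowly.** The $2\times2$ principal minors for a certificate $y$ give

$$\cosh^2\frac{\log(y_i/y_j)-\theta_{ij}}2\le\frac{\Omega_{ii}\Omega_{jj}}{\Omega_{ij}\Omega_{ji}}=\frac{1-\tau^2w_{ij}^2}{1-w_{ij}^2}.$$

Subtracting $1$ and using $|x|\le|\sinh x|$, we get

$$\Big|\log\frac{y_i}{y_j}-\theta_{ij}\Big|\le2|w_{ij}|\sqrt{\frac{1-\tau^2}{1-w_{ij}^2}}. \tag{12}$$

**Certificates come in pairs.** The inversion formula for Cauchy matrices (Schechter, 1959) states that $\Omega^{-\top}=D_p\Omega D_q$, where

$$p_i=\frac{\prod_k(a\sigma_i+b\sigma_k)}{a^{r-1}\prod_{k\ne i}(\sigma_i-\sigma_k)},\qquad q_i=\frac{\prod_k(a\sigma_k+b\sigma_i)}{b^{r-1}\prod_{k\ne i}(\sigma_i-\sigma_k)}.$$

If $N=D_y\Omega$ has positive semidefinite symmetric part, then so does $N^{-\top}=D_y^{-1}D_p\Omega D_q$, because $N^{-1}+N^{-\top}=N^{-1}(N+N^\top)N^{-\top}$. Congruence by $D_q^{-1}$ shows that $\tilde y_i=p_i/(q_iy_i)>0$ is also a certificate. The two certificates satisfy

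$$\log\frac{y_i\tilde y_i}{y_j\tilde y_j}=\sum_{k=1}^r(\theta_{ik}-\theta_{jk}). \tag{13}$$

The right side of (13) can grow with $r$, whereas the bound (12) does not.

*Proof of (b).* Suppose that $\lambda\ne0$ and every $\sigma$ has a certificate. Take $\sigma_k=e^{ks}$ and let $s\downarrow0$. Then $w_{21}=s/2+o(s)$ and $\theta_{ik}=\tau(i-k)s+o(s)$. For $(i,j)=(2,1)$, the right side of (13) is $r\tau s+o(s)$. Adding (12) for $y$ and for $\tilde y$ yields

$$(r-2)|\tau|\le2\sqrt{1-\tau^2}.$$

This says that $(r-2)|\sinh(\lambda/2)|\le2$, which forces $|\lambda|<4/(r-2)$. ∎

*Proof of (c).* Suppose the statement fails. Then there are pairs $(r,\lambda)$ with $r\to\infty$ and $r|\lambda|\ge(1+\varepsilon)\pi$ for which every $\sigma$ has a certificate. By (b), we may pass to a subsequence along which $r\lambda\to L$ with $\pi<|L|\le4$. In particular, $a,b\to1$.

Fix distinct numbers $s_1=1,s_2,s_3,\dots$ in $[1,2]$. For each $r$, take $\sigma_i=s_i$ for $i\le\sqrt r$, and take the remaining $\sigma_i$ distinct in $(1-1/r,1)$. Choose a pair of certificates satisfying (13), and scale them so that $y_1=\tilde y_1=1$.

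By (12), each fixed coordinate of either certificate stays in a compact subset of $(0,\infty)$. Along a diagonal subsequence, all coordinates converge to positive limits, which we again call $y_i$ and $\tilde y_i$. Every finite section of

$$\Big[\frac{y_i+y_j}{s_i+s_j}\Big]\qquad\text{and}\qquad\Big[\frac{\tilde y_i+\tilde y_j}{s_i+s_j}\Big]$$

is then positive semidefinite. Since $\theta_{ik}=\lambda w_{ik}+O(|\lambda|^3)$ uniformly, the limit of (13) with $j=1$ is

$$y_i\tilde y_i=\exp\Big(L\,\frac{s_i-1}{s_i+1}\Big).$$

Pick's theorem (Pick, 1915), combined with a normal-family limit, states that positivity of all these sections yields holomorphic functions $g,\tilde g$ on $\operatorname{Re}z>0$, with nonnegative real parts, such that $g(s_i)=y_i$ and $\tilde g(s_i)=\tilde y_i$. The points $s_i$ accumulate in that half-plane, so the identity theorem gives

$$g(z)\tilde g(z)=\exp\Big(L\,\frac{z-1}{z+1}\Big).$$

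Since $g(1)=\tilde g(1)=1$, both real parts are strictly positive by the minimum principle. The product is therefore never a negative real number. But $(z-1)/(z+1)$ takes every value in the open unit disc, including $\pi\sqrt{-1}/L$. At that point the product equals $-1$, a contradiction. ∎

### C.3 PROOF OF THEOREM 2.8

Part (a) follows from Theorem C.2(a), Lemma C.1 and Theorem 2.6.

For (b) and (c), Theorem C.2 and Lemma C.1 supply $\Sigma$ and a symmetric $Q\succ0$ for which $\Gamma$ has a negative eigenvalue. It remains to realize this $Q$ by label noise.

Take $d=r$, $V=I$, $\nu=1$ and an integer $m\ge r\max(1,\alpha^4)$. With $N=\Sigma^{-1}Q\Sigma^{-1}$, set

$$t=\frac{\vartheta\alpha^4\operatorname{tr}N}{1+\vartheta(m-\alpha^4r)}\ge0,\qquad S_x=\frac{N+tI}{1+\vartheta m}\succ0.$$

Then $\vartheta\alpha^4\operatorname{tr}S_x=t$, so (3) returns $Q$. The inputs $\sqrt d\,S_x^{1/2}e_j$ and the noise vectors $\pm\sqrt m\,e_i$ have the required moments. Theorem 2.6 completes the proof. ∎

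### C.4 PROOF OF PROPOSITION 2.7

If $\alpha=1$, then $\Omega_{ij}=\int_0^\infty e^{-s\sigma_i}e^{-s\sigma_j}ds$, so $\Omega$ is positive semidefinite with positive diagonal. The symmetric part of $\tilde Q\circ\Omega$ is then positive definite.

The case $r=1$ is immediate. If $r=2$, then $\tilde Q$ has positive diagonal and positive determinant, and $0<\Omega_{12}\Omega_{21}\le\Omega_{11}\Omega_{22}$. So $\tilde Q\circ\Omega$ has positive trace and positive determinant. In all three cases, Theorem 2.6 gives attraction.

Now let $\alpha\ne1$, and first take $r=3$ with distinct $\sigma_i$. Let $E$ be antisymmetric with $E_{12}=E_{23}=E_{31}=1$. Then

$$\det(E\circ\Omega)=\Omega_{12}\Omega_{23}\Omega_{31}-\Omega_{21}\Omega_{32}\Omega_{13}.$$

This is nonzero, because the reciprocals of the two products differ by $ab(a-b)(\sigma_1-\sigma_2)(\sigma_2-\sigma_3)(\sigma_1-\sigma_3)$. For the appropriate sign and small $\varepsilon>0$, the matrix $\tilde Q=\varepsilon I\pm E$ has $\tilde Q+\tilde Q^\top\succ0$ and $\det(\tilde Q\circ\Omega)<0$. So $\Gamma$ has a negative eigenvalue. For $r>3$, append an identity block to $\tilde Q$.

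Finally, the corresponding $Q$ is a sum of squares of real matrices. Indeed, $Q+tI$ has a real square root for large $t$, and

$$\sum_{i<j}(e_ie_j^\top-e_je_i^\top)^2=-(r-1)I.$$

After rescaling and including both signs, we obtain matrices $J_c$ with $\mathbb E_cJ_c=0$ and $\mathbb E_cJ_c^2=Q$. The losses $\ell_c(X)=\frac12\|X-\Sigma+J_c\Sigma^{-1}\|^2$ on $\mathbb R^{r\times r}$ realize this $Q$ with $X_*=\Sigma$ and $K=1$. ∎

## D DISCUSSIONS ON SCOPE

The results concern one layer, full participation, full-batch client gradients, a small constant step size, and input directions that are exactly absent from the data. They do not cover adaptive optimizers, and we report no experiments. Theorem 2.4 allows unseen responses of any size, while the general results for $\alpha\ne1$ or $K>1$ are local.

Theorem 2.8(b) and (c) are worst-case statements. Their constructions use clustered singular values, and we give no quantitative lower bound on the growth rate. They do not conflict with the accuracy gains that [TF] reports for $\alpha\ge1$, since accuracy on inputs within the span of the training data does not depend on $Y$.

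At a fixed rank $r\ge3$, the range $\pi/(4r)<|\log\alpha|<1/(r-2)$ is not fully resolved. We determine the threshold up to a factor $1+o(1)$ as $r\to\infty$.
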